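# A short proof of weak convergence for the inertial double proximal gradient method with summable inertial parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kesornprom and Cholamjiak proved that their inertial double proximal forward-backward method (IDFB) converges weakly to a solution of a solvable convex minimization problem in a real Hilbert space, when the inertial parameters are nonnegative and summable and the stepsizes are bounded away from zero. We give a short, self-contained proof of this theorem. After the usual estimate for a proximal gradient step, a single chain of inequalities yields the convergence of both the distances to solutions and the objective values. The proof does not use their assumption that the gradient is uniformly continuous on bounded sets. Separately, we show that under this assumption the lower bound on the stepsizes can be omitted.

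*Keywords:* convex minimization, proximal gradient method, linesearch, inertial method, weak convergence.

*2010 MSC:* 65K05, 90C25, 90C30.

## 1. Introduction

Many models in signal recovery and machine learning take the form

$$\min_{a\in\mathcal H}\ \big(p(a)+q(a)\big), \tag{1.1}$$

where $\mathcal H$ is a real Hilbert space, $p:\mathcal H\to\mathbb R$ is convex and differentiable, and $q:\mathcal H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. The solutions of (1.1) are the fixed points of the forward-backward operator

$$T_t(x)=\operatorname{prox}_{tq}\big(x-t\nabla p(x)\big),\qquad t>0.$$

When $\nabla p$ is $\mathcal L$-Lipschitz, Beck and Teboulle [3] accelerated the iteration of this operator by an inertial step.

**Method 1.1 (FISTA).** Take $a_0=a_1\in\mathcal H$, $s_1=1$ and $\theta_1=0$. For $n\ge1$, put

$$a_{n+1}=T_{1/\mathcal L}\big(a_n+\theta_n(a_n-a_{n-1})\big),\qquad s_{n+1}=\frac{1+\sqrt{1+4s_n^2}}2,\qquad \theta_{n+1}=\frac{s_n-1}{s_{n+1}}.$$

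Bello Cruz and Nghia [4], building on Tseng [12], replaced the Lipschitz assumption by a linesearch.

**Method 1.2 (Forward-backward method with linesearch).** Take $a_1\in\operatorname{dom}q$, $\gamma>0$, $\ell\in(0,1)$ and $\delta\in(0,\frac12)$. Put $a_{n+1}=T_{\lambda_n}(a_n)$, where $\lambda_n$ is the largest of $\gamma,\gamma\ell,\gamma\ell^2,\dots$ for which

$$\lambda_n\|\nabla p(a_{n+1})-\nabla p(a_n)\|\le\delta\|a_{n+1}-a_n\|.$$

Further linesearch methods were analysed by Salzo [9], Kankam et al. [6] and Sarnmeta et al. [10]. In 2022, Kesornprom and Cholamjiak [7] combined an inertial step with two forward-backward steps that share one linesearch (Method 3.1 below). Their main result [7, Theorem 3.1] is weak convergence for summable inertial parameters and stepsizes bounded away from zero. Its proof uses two lemmas on recursive inequalities, a series of limits for differences of iterates, the uniform continuity of $\nabla p$ on bounded sets, the demiclosedness of the subdifferential and a quasi-Fejér theorem.

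We prove the same theorem by following one number: for a solution $z$, the radius

$$r_n=\|a_n-z\|+\theta_n\|a_n-a_{n-1}\|.$$

The ball of this radius about $z$ contains the current point, the inertial point and the next point. This forces $r_n$ to converge, and the objective error is then squeezed to zero.

The whole argument consists of Lemmas 2.1 and 2.2 and the proof of Theorem 3.1. Lemma 3.1 and Theorem 3.2 are supplements that it does not use. They show, for $\nabla p$ uniformly continuous on bounded sets, that the linesearch terminates and that the stepsize bound is unnecessary.

## 2. Preliminaries

Suppose that the solution set $\Omega$ of (1.1) is nonempty, and write

$$G=p+q-\min(p+q),\qquad D(x,y)=\langle\nabla p(y)-\nabla p(x),\,y-x\rangle .$$

Thus $G\ge0$, and $G$ vanishes exactly on $\Omega$. A weak cluster point of a sequence means the weak limit of a subsequence. We use the following textbook facts [1].

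- The operator $\operatorname{prox}_{tq}$ is nonexpansive, and $y=\operatorname{prox}_{tq}(u)$ if and only if $(u-y)/t\in\partial q(y)$.
- For all $x,y\in\mathcal H$, we have $p(x)-p(y)\le\langle\nabla p(x),x-y\rangle$.
- The function $G$ is convex and lower semicontinuous, hence weakly lower semicontinuous. So if $G(x_n)\to0$, every weak cluster point of $\{x_n\}$ lies in $\Omega$.

The next two lemmas are known, and we include their proofs. The first is the calculation in [4, Proposition 4.1]; see also [3]. The second is Opial's lemma [8].

**Lemma 2.1.** *If $x\in\mathcal H$, $t>0$, $y=T_t(x)$ and $z\in\Omega$, then*

$$\begin{aligned}2tG(y)&\le 2\langle x-y,y-z\rangle+2tD(x,y)\\&=\|x-z\|^2-\|y-z\|^2-\|x-y\|^2+2tD(x,y).\end{aligned}\tag{2.1}$$

*Proof.* Add the three subgradient inequalities

$$\begin{aligned}
q(y)-q(z)&\le\langle (x-y)/t-\nabla p(x),\,y-z\rangle,\\
p(x)-p(z)&\le\langle\nabla p(x),\,x-z\rangle,\\
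p(y)-p(x)&\le\langle\nabla p(y),\,y-x\rangle,
\end{aligned}$$

and multiply by $2t$. The equality follows by expanding $\|(x-y)+(y-z)\|^2$. □

**Lemma 2.2.** *If $\{\|a_n-z\|\}$ converges for each $z\in\Omega$, and all weak cluster points of $\{a_n\}$ lie in $\Omega$, then $\{a_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* The sequence is bounded, so it suffices to show that any two weak cluster points $u,v$ coincide. Since $u,v\in\Omega$, the sequence

$$2\langle a_n,u-v\rangle=\|a_n-v\|^2-\|a_n-u\|^2+\|u\|^2-\|v\|^2$$

converges. Taking its limit along the two subsequences gives $\langle u,u-v\rangle=\langle v,u-v\rangle$, that is, $u=v$. □

## 3. Main results

### 3.1. The inertial double proximal forward-backward method (IDFB)

We recall the method of [7] in the notation above.

**Method 3.1 (IDFB).**

**Initialization:** Choose $a_0=a_1\in\mathcal H$, $\gamma>0$, $\ell,\mu\in(0,1)$ and inertial parameters $\theta_n\ge0$. Put

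$$\alpha=\frac{\mu^2+1}{4},\qquad\beta=\frac{\mu}{\mu+1},\qquad\text{so that }\ 0<\alpha,\beta<\tfrac12 .$$

**Iterative step:** For $n\ge1$, compute

$$b_n=a_n+\theta_n(a_n-a_{n-1}),\qquad c_n=T_{\lambda_n}(b_n),\qquad a_{n+1}=T_{\lambda_n}(c_n),$$

where $\lambda_n$ is the largest of $\gamma,\gamma\ell,\gamma\ell^2,\dots$ for which

$$\lambda_n\big(D(b_n,c_n)+D(c_n,a_{n+1})\big)\le\alpha\|a_{n+1}-c_n\|^2+\beta\|c_n-b_n\|^2. \tag{3.1}$$

### 3.2. Convergence theorems

The hypotheses of [7] are the following.

(A1) The solution set $\Omega$ is nonempty.

(A2) The functions $p$ and $q$ are as in (1.1).

(A3) The gradient $\nabla p$ is uniformly continuous on bounded sets.

We first check that the linesearch terminates, adapting the argument of [4, Lemma 3.1 and Theorem 4.2]. The proof of Theorem 3.1 can be read without this lemma. Call $t>0$ *rejected at* $x$ if (3.1) fails when $\lambda_n,b_n,c_n,a_{n+1}$ are replaced by $t,\ x,\ T_t(x),\ T_t(T_t(x))$.

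**Lemma 3.1.** *Assume (A1)–(A3). If $x_k\rightharpoonup\bar x$, $t_k\to0$ and each $t_k$ is rejected at $x_k$, then $\bar x\in\Omega$. In particular, the linesearch in Method 3.1 terminates.*

*Proof.* Fix $z\in\Omega$, and put $y_k=T_{t_k}(x_k)$ and $w_k=T_{t_k}(y_k)$. A uniformly continuous map on a ball is bounded, so $\nabla p$ is bounded on bounded sets. Since $T_t(z)=z$, we have

$$\|T_t(x)-z\|\le\|x-z\|+t\|\nabla p(x)-\nabla p(z)\|.$$

Hence $\{y_k\}$ and $\{w_k\}$ are bounded. Set

$$\rho_k=\max\{\|y_k-x_k\|,\|w_k-y_k\|\},\qquad e_k=\|\nabla p(y_k)-\nabla p(x_k)\|+\|\nabla p(w_k)-\nabla p(y_k)\|.$$

Rejection and the Cauchy–Schwarz inequality give $\min\{\alpha,\beta\}\rho_k^2<t_ke_k\rho_k$, and therefore $\min\{\alpha,\beta\}\rho_k<t_ke_k$. As $\{e_k\}$ is bounded, $\rho_k\to0$. Then $e_k\to0$ by (A3), and so $\rho_k/t_k\to0$. By (2.1),

$$G(y_k)\le(\rho_k/t_k)\|y_k-z\|+e_k\rho_k\to0 .$$

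Since $y_k\rightharpoonup\bar x$, we obtain $\bar x\in\Omega$.

If every $\gamma\ell^k$ were rejected at a point $x$, the constant sequence $x_k=x$ would give $x\in\Omega$. But at such a point (3.1) reads $0\le0$, a contradiction. □

We now prove [7, Theorem 3.1], without using (A3).

**Theorem 3.1.** *Assume (A1) and (A2), and let $\{a_n\}$ be generated by Method 3.1. If $\sum_{n=1}^\infty\theta_n<\infty$ and $\lambda_n\ge\lambda>0$ for all $n$, then $(p+q)(a_n)\to\min(p+q)$ and $\{a_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* Fix $z\in\Omega$. Add (2.1) for the two steps $b_n\mapsto c_n$ and $c_n\mapsto a_{n+1}$, discard $G(c_n)\ge0$, and use (3.1). This gives

$$2\lambda_nG(a_{n+1})+(1-2\alpha)\|a_{n+1}-c_n\|^2+(1-2\beta)\|c_n-b_n\|^2\le\|b_n-z\|^2-\|a_{n+1}-z\|^2. \tag{3.2}$$

All terms on the left are nonnegative, so $\|a_{n+1}-z\|\le\|b_n-z\|$.

Put $r_n=\|a_n-z\|+\theta_n\|a_n-a_{n-1}\|$. The closed ball of radius $r_n$ about $z$ contains $a_n$ and $b_n$, and hence also $a_{n+1}$. Thus $\|a_{n+1}-a_n\|\le2r_n$, and the definition of $r_{n+1}$ gives

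$$r_{n+1}-2\theta_{n+1}r_n\ \le\ \|a_{n+1}-z\|\ \le\ \|b_n-z\|\ \le\ r_n. \tag{3.3}$$

Comparing the two ends shows that $r_n/\prod_{i=1}^n(1+2\theta_i)$ is nonincreasing. The product converges because $\sum\theta_i<\infty$, so $r_n$ has a finite limit. Since $\theta_n\to0$, all four terms of (3.3) tend to that limit.

Consequently $\{\|a_n-z\|\}$ converges, and the right side of (3.2) tends to $0$. Since $\lambda_n\ge\lambda$, we get $G(a_n)\to0$, so every weak cluster point of $\{a_n\}$ lies in $\Omega$. Lemma 2.2 completes the proof. □

The stepsize bound was used only in the last paragraph, and (A3) can take its place.

**Theorem 3.2.** *Assume (A1)–(A3), and let $\{a_n\}$ be generated by Method 3.1. If $\sum_{n=1}^\infty\theta_n<\infty$, then $\{a_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* As above, $\{\|a_n-z\|\}$ converges for each $z\in\Omega$, and the right side of (3.2) tends to $0$. Hence $\lambda_nG(a_{n+1})\to0$ and $\|a_{n+1}-b_n\|\to0$.

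Let $a_{n_k+1}\rightharpoonup\bar a$. Passing to a subsequence, we may suppose that $\lambda_{n_k}\to\bar\lambda\in[0,\gamma]$. If $\bar\lambda>0$, then $G(a_{n_k+1})\to0$, so $\bar a\in\Omega$. If $\bar\lambda=0$, then for large $k$ the preceding trial step $\lambda_{n_k}/\ell$ was rejected at $b_{n_k}$. Since $b_{n_k}\rightharpoonup\bar a$, Lemma 3.1 gives $\bar a\in\Omega$. Now apply Lemma 2.2. □

## 4. Application to Data Classification

In [7], the output weights of an extreme learning machine are computed from the LASSO problem [11]

$$\min_{w\in\mathbb R^L}\ \|Hw-B\|_2^2+\tau\|w\|_1, \tag{4.1}$$

where $H\ne0$ is the hidden layer output matrix, $B$ is the target vector and $\tau>0$. The objective is continuous and coercive, so (A1) holds.

For $p(w)=\|Hw-B\|_2^2$, we have $D(x,y)\le2\|H\|^2\|x-y\|^2$. No step $t\le\min\{\alpha,\beta\}/(2\|H\|^2)$ is therefore rejected, and

$$\lambda_n\ge\min\Big\{\gamma,\ \frac{\ell\min\{\alpha,\beta\}}{2\|H\|^2}\Big\}.$$

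By Theorem 3.1, for any nonnegative summable $\{\theta_n\}$ the iterates converge in $\mathbb R^L$ to a solution of (4.1). This covers the parameters used in the experiments of [7], which vanish for $n>1000$.

## 5. Discussion

Several ingredients of the proof come from earlier work. Inequality (3.2) is essentially (3.11) of [7]. The product $\prod(1+2\theta_i)$ appears in the boundedness lemma of Hanjing and Suantai [5], which [7] invokes. Identifying weak cluster points through objective values is classical; for a recent instance, see [2, Theorem 3.1].

The simplification comes from the radius $r_n$ and the chain (3.3). Because $r_n$ includes the inertial displacement, it satisfies a one-step recursion. There is then no need to prove boundedness first, deduce that $\sum\theta_n\|a_n-a_{n-1}\|<\infty$, and apply a second recursive lemma.

The same chain gives $\|b_n-z\|$ and $\|a_{n+1}-z\|$ a common limit. The objective term in (3.2), which is dropped in [7, (3.15)], therefore tends to zero. This replaces the limits (3.16)–(3.20) of [7] and the demiclosedness argument that follows them. In particular, the proof of Theorem 3.1 never passes to a limit in a gradient or a subgradient.

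## 6. Conclusions

For nonnegative summable inertial parameters and stepsizes bounded away from zero, the weak convergence of IDFB on a solvable problem (1.1) follows from the one-step estimate, the chain (3.3) and Opial's lemma. When $\nabla p$ is uniformly continuous on bounded sets, the stepsize bound is not needed. The argument relies on summability and does not cover the inertial parameters of Method 1.1.
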